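\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Partial Gradients under Mobile Byzantine Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner trains a $d$-dimensional model with $m$ workers, each holding a fixed sample of size $n$; let $N=mn$. In every round up to $q$ workers are Byzantine, and the faulty set may change between rounds. Su and Xu obtained error $O(\sqrt{q/N}+\sqrt{d/N})$ from full gradients and asked whether partial gradients suffice.

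We answer this question when, in each of $T\ge d/k$ rounds, the learner chooses $k$ gradient coordinates and requests them from all workers. In the Gaussian location model, with $q/m$ below a small constant and $m\gtrsim\log(2d)$, the minimax error over all adaptive protocols is, up to constants,
\[
\sqrt{\frac dN}+\frac{q}{m\sqrt n}+\Gamma,
\qquad
\Gamma\asymp\frac{q}{m\sqrt n}\sqrt{\frac{d}{k\min\{k,\log(2Tk/d)\}}}.
\]
For $q=\Theta(m)$ and $m\ge d$, the threshold for full-gradient accuracy is therefore $k\asymp d/\log d$ with polynomially many rounds, and $k\asymp\sqrt d$ with unlimited rounds. Against a fixed faulty set, $k=1$ suffices. For well-conditioned strongly convex risks with sub-exponential gradients, a gradient method attains the same rate up to logarithmic factors, provided $m\gtrsim d\log N$ and the rate is below an inverse polylogarithm. Conversely, once $\Gamma$ exceeds a constant, there is a loss in this class on which no protocol with at most $e^{d/64}$ rounds beats the trivial estimate by more than a constant factor.
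\end{abstract}

\section{Introduction}
In federated learning the data stay with the workers, and the learner sees only what they report. Some workers may be controlled by an adversary. Su and Xu \cite{SX} studied this problem with small, fixed local samples and a \emph{mobile} adversary, which picks a new set of at most $q$ workers in every round. Aggregating gradients with the filter of \cite{SCV}, they reduced the error $O(\sqrt{dq/N})$ of \cite{CSX} to $O(\sqrt{q/N}+\sqrt{d/N})$, for $N$ at least about $d^2$.

Their workers send all $d$ coordinates of the gradient in every round. The last open question in \cite{SX} is whether part of the gradient would do. Partial reports are natural in block coordinate methods, in layerwise training and under random sparsification.

If the faulty set is fixed, the answer is immediate: the learner reads $k$ coordinates per round and has the full gradients after $\lceil d/k\rceil$ rounds. A mobile adversary, however, can spoil a different set of workers in each block. The learner may respond by asking again, since honest answers never change. It can use overlapping blocks, compare each worker's answers over time, and pursue suspicious coordinates adaptively. We determine how much such cross-examination achieves.

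\paragraph{Contributions:}
Write $\epsilon=q/m$. For $1\le k\le d$ and $T\ge d/k$, define
\begin{equation}\label{eq:H}
H=\min\bigl\{k,\ \lceil\log_2(2Tk/d)\rceil\bigr\},
\qquad
\Gamma=\frac{\epsilon}{\sqrt n}\sqrt{\frac{d}{kH}}.
\end{equation}
We call the set of requested coordinates a \emph{mask}. In the first three results, all workers receive the same mask in a given round.
\begin{itemize}
\item In the Gaussian location model the minimax error is of order $\sqrt{d/N}+\epsilon/\sqrt n+\Gamma$, for $\epsilon$ below a constant and $m\gtrsim\log(2d)$ (Theorem~\ref{thm:main}). Thus $\Gamma$ is the price of partial reports. Halving it by asking again requires raising the repetition factor $2Tk/d$ to about its fourth power, and repetition stops helping when $H=k$.
\item Under the distributional assumptions of \cite{SX}, gradient descent attains this rate up to logarithmic factors, if $m\gtrsim d\log N$ and the rate is below an inverse polylogarithm (Theorem~\ref{thm:gd}).
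\item A smallness condition of this kind is necessary. If $\Gamma\ge240$ and $T\le e^{d/64}$, the error can be as large as a constant times the radius of the parameter set (Theorem~\ref{thm:break}). With polynomially many rounds, tolerating a constant fraction of faults therefore requires $nk\gtrsim d/\log d$.
\item Giving each worker its own mask gains at most logarithmic factors, unless $T$ is exponential in $q$ (Theorem~\ref{thm:ind}). Appending $R$ fixed linear checksums to the gradient gains at most a factor $\sqrt{R+1}$, up to logarithms, while $\lceil d/k\rceil$ checksums remove the loss entirely (Theorem~\ref{thm:check}).
\end{itemize}
Our upper bounds are statistical; we do not claim that the estimators run in polynomial time. Our lower bounds do not cover masks that workers choose from their own data, such as top-$k$ selection.

\subsection{Comparison with Robust Mean Estimation}
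Arrange the local gradients as the rows of an $m\times d$ table. With full reports the adversary corrupts $q$ rows, and the Gaussian minimax error is of order $\sqrt{d/N}+\epsilon/\sqrt n$ \cite{CGR,YCRB}. To our knowledge this was also the best available lower bound for partial reports. On the other side, aggregating $d/k$ blocks separately multiplies the second term by $\sqrt{d/k}$. Choudhary, Kolluri and Saxena \cite{CKS}, in the work closest to ours, showed that blockwise filtering really loses such a factor. Their attack is on that particular aggregator, and it does not apply to a learner that compares blocks.

In cellwise contamination \cite{AVYZ,LPRT}, individual entries of the table are corrupted. As in that literature, our attack hides a shift of the mean by coupling entries one at a time. Our adversary's budget is of a different kind: it bounds the number of affected rows \emph{inside each mask that the learner chooses to request}.

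\subsubsection{Why $\sqrt d$, and why $\log T$?}
Normalize the noise in the table to unit variance. Hiding a shift $\delta$ in one column takes about $\delta m$ altered entries. If every column is shifted, a mask meets about $k\delta m$ of them. The adversary can then afford $\delta\approx\epsilon/k$, for a total shift $\epsilon\sqrt d/k$. If only a random $H/k$ fraction of the columns is shifted, it takes $2^{\Omega(H)}$ attempts to find a mask containing many more than $H$ of them. The adversary can then afford $\delta\approx\epsilon/H$, for a total shift $\epsilon\sqrt{d/(kH)}$.

To show that no attack does better, we construct $2^{O(H)}$ masks on about $kH$ coordinates which control every Hamming distance with $\ell_2$-bounded weights, truncated at one. We then estimate the mean using only statistics that are Lipschitz for these distances.

\subsection{Further Related Work}
Statistical rates with full gradients are developed further in \cite{YCRB,Zhu}. Compression with a fixed faulty set is studied in \cite{GHRG}, and changing faulty sets with full gradients in \cite{DYL}. The lower bound of \cite{KHJ} concerns aggregators that ignore worker identities. The manipulation bounds of \cite{CSU,ASZ} rely on each user revealing little about its data. Our learner knows all identities and may read every entry many times.

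We use several ideas from elsewhere. Hiding a random sparse direction from a limited number of queries is standard in statistical query lower bounds \cite{DKS}. Hamming distances with $\ell_2$-bounded weights come from Talagrand's convex distance \cite{Tal}. Our mask design uses importance sampling, whose cost is exponential in the relative entropy \cite{CD}. Our estimators follow the direction-by-direction approach of \cite{SCV,LM}. Mobile adversaries go back to \cite{OY}, and coding across rounds is a known defense against them; see, e.g., \cite{FP}.

\paragraph{Notation}
We write $\norm\cdot$ for the Euclidean norm, and $v_A$ for the vector $v$ with its coordinates outside $A$ set to zero. The letters $c,C$ denote positive constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. They are absolute except in Theorem~\ref{thm:gd} and its proof.

\section{System Model}
There are $N=mn\ge3$ independent samples from an unknown distribution. Worker $j$ holds the $n$ samples indexed by $\mathcal S_j$. Given a loss $f$, the goal is to estimate the minimizer $\theta^*$ of $F(\theta)=\E f(X,\theta)$. The local gradients are
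\[
g_j(\theta)=\frac1n\sum_{i\in\mathcal S_j}\nabla f(X_i,\theta).
\]

A \emph{$(k,T)$-protocol} has $T$ rounds. In round $t$ the learner broadcasts a point $\theta^{(t)}$ and a mask $I_t\subseteq[d]$ with $|I_t|\le k$. Each honest worker returns the entries of $g_j(\theta^{(t)})$ indexed by $I_t$. The adversary replaces at most $q\le m$ of these reports by arbitrary values, and may choose different workers in different rounds. At the end the learner outputs $\hat\theta$. The learner may be randomized and adaptive, with unlimited memory and computing power. We assume $1\le k\le d$ and $T\ge d/k$ throughout.

The adversary knows the distribution, the data and the protocol. In our upper bounds it may also know the learner's random bits, as in \cite{SX}. In our lower bounds it needs to see only the requests made up to and including the current round.

The \emph{Gaussian location model} is given by $X\sim\mathcal N(\theta^*,I_d)$ and $f(x,\theta)=\frac12\norm{\theta-x}^2$. For this model, let $\mathcal E^*$ be the infimum of all $\varrho$ for which some $(k,T)$-protocol satisfies
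\[
\Pp\{\norm{\hat\theta-\theta^*}>\varrho\}\le 1/10
\quad\text{for every $\theta^*\in\R^d$ and every adversary.}
\]
Here $g_j(\theta)=\theta-\bar X_j$, where $\bar X_j$ is the local sample mean. A report is thus equivalent to the corresponding entries of the table with independent rows
\begin{equation}\label{eq:table}
Y_j=\sqrt n\,\bar X_j\sim\mathcal N(\mu,I_d),\qquad \mu=\sqrt n\,\theta^*.
\end{equation}

\section{Algorithm and Main Results}
For general losses we use Assumptions 1, 2 and 4 of \cite{SX}, on a convex parameter set. Call a random vector $W$ \emph{$(\nu,\alpha)$-sub-exponential} if $\E e^{\lambda\ip Wv}\le e^{\nu^2\lambda^2/2}$ for all unit $v$ and all $|\lambda|\le1/\alpha$.

\begin{assumption}\label{ass:convex}
The set $\Theta\ni\theta^*$ is closed and convex, with diameter at most $N^\kappa$. On $\Theta$, the risk $F$ is $M$-strongly convex, and $\nabla F=\E\nabla f(X,\cdot)$ is $L$-Lipschitz.
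\end{assumption}

\begin{assumption}\label{ass:tail}
The vector $\nabla f(X,\theta^*)$ is $(\nu,\alpha)$-sub-exponential; in particular $\nabla F(\theta^*)=0$. For every $\theta\in\Theta\setminus\{\theta^*\}$, so is $\bigl(\nabla f(X,\theta)-\nabla f(X,\theta^*)-\nabla F(\theta)\bigr)/\norm{\theta-\theta^*}$.
\end{assumption}

Fix a $1/N$-net $\Theta_0\subseteq\Theta$ with $|\Theta_0|\le(3N^{\kappa+1})^d$. Algorithm~\ref{alg} spends at most $T$ rounds on each gradient step. Its schedule of masks and its aggregator are described in Section~\ref{sec:agg}.

\begin{algorithm}[h]
\caption{Gradient descent from partial reports: step $\ell\ge1$}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Initialization:} take any $\theta_0\in\Theta_0$ and set $\eta=M/L^2$.
\STATE For each mask $I$ in the schedule, broadcast $(\theta_{\ell-1},I)$ and record the reports.
\STATE Compute the aggregated gradient $G$ from the reports of this step.
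\STATE Project $\theta_{\ell-1}-\eta G$ onto $\Theta$, and let $\theta_\ell$ be a nearest point of $\Theta_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
Recall $H$ and $\Gamma$ from \eqref{eq:H}.

\begin{theorem}[Minimax error]\label{thm:main}
In the Gaussian location model,
\[
\mathcal E^*\gtrsim\sqrt{\frac dN}+\frac{\epsilon}{\sqrt n}+\Gamma,
\]
even if $\theta^*$ is known to lie in $[-1,1]^d$. If $q\le cm$ and $m\ge C\log(2d)$, the reverse inequality also holds, and it is attained with non-adaptive masks.
\end{theorem}

\begin{remark}
Under these conditions, the rate $\sqrt{q/N}+\sqrt{d/N}$ of \cite{SX} is attainable in the Gaussian location model if and only if $kH\gtrsim\epsilon\min\{q,d\}$. For $q=\Theta(m)$ and $m\ge d$ this reads $kH\gtrsim d$. It fails for every $T$ when $k=o(\sqrt d)$. When $\sqrt d\lesssim k=o(d)$, the number of rounds it requires is $2^{\Theta(d/k)}$.
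\end{remark}

\begin{theorem}[General losses]\label{thm:gd}
Suppose Assumptions \ref{ass:convex} and \ref{ass:tail} hold, and let
\[
\Delta=\Bigl(\sqrt{\frac{d\log N}{N}}+\frac\epsilon{\sqrt n}+\Gamma\Bigr)\log N.
\]
There are $c,C>0$, depending only on $M,L,\nu,\alpha,\kappa$, such that the following holds if $q\le cm$, $m\ge Cd\log N$ and $\Delta\le c$. With probability at least $1-N^{-d}$, for every adversary and every $\ell$, Algorithm~\ref{alg} satisfies
\[
\norm{\theta_\ell-\theta^*}\le\Bigl(1-\frac{M^2}{4L^2}\Bigr)^{\ell}\norm{\theta_0-\theta^*}+C\Delta.
\]
\end{theorem}

Error $O(\Delta)$ is reached in $O(T\log N)$ rounds. Replacing $T$ by this number adds $O(\log\log N)$ to $H$, so Theorem~\ref{thm:main} shows that the error is optimal up to logarithmic factors. When $\Gamma$ is large, general losses are much harder than the location model.

\begin{theorem}[Breakdown]\label{thm:break}
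Suppose $\Gamma\ge240$ and $T\le e^{d/64}$. Let $\Theta$ be the ball of any radius $r>0$ about the origin. There are a loss and a family of distributions indexed by $\theta^*\in\Theta$ such that:
\begin{enumerate}
\item[(a)] $F(\theta)=\frac12\norm{\theta-\theta^*}^2$, and Assumption~\ref{ass:tail} holds with absolute constants. With probability at least $1-e^{-d}$, all $N$ sample gradients are $O(\sqrt{d+\log N})$-Lipschitz.
\item[(b)] For every $(k,T)$-protocol there are $\theta^*\in\Theta$ and an adversary for which $\norm{\hat\theta-\theta^*}\ge r/5$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), the example satisfies all four assumptions of \cite{SX}, with the Lipschitz condition in the high-probability form allowed there. Their guarantee for full gradients permits $r$ to be polynomial in $Nd$. For $m\gtrsim d\log^3N$ and at most $e^{d/64}$ rounds, Theorems \ref{thm:gd} and \ref{thm:break} show that partial reports reduce the tolerable fraction of faults from a constant to $\min\{1,\sqrt{nkH/d}\}$, up to logarithmic factors.
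\end{remark}

\subsection{Robust Aggregation of Partial Gradients}\label{sec:agg}
Fix a point $\theta$ and a schedule of masks. Call a table in $\R^{m\times d}$ \emph{consistent} if, in each round of the schedule, it disagrees with the reports of at most $q$ workers. The true table is consistent. The next proposition says how far apart two consistent tables can be.

\begin{proposition}\label{prop:schedule}
There are a partition of $[d]$ into $B\lesssim1+d/(kH)$ \emph{chunks}, a partition of each chunk into \emph{atoms}, and a fixed schedule of at most $T$ masks of size at most $k$, with the following property. For any consistent tables $Y,Y'$, any chunk $Q$ and any $v\in\R^d$,
\begin{equation}\label{eq:close}
\sum_{j=1}^m\min\Bigl\{\norm{v_Q},\ \sum_{a\subseteq Q:\ (Y_j)_a\ne(Y'_j)_a}\norm{v_a}\Bigr\}\le144\,q\,\norm{v_Q},
\end{equation}
where $a$ ranges over atoms.
\end{proposition}

Let $\mathcal A$ consist of the atoms, the chunks and $[d]$, so that $|\mathcal A|\le3d$. Let $\mathcal V$ be a $1/2$-net of the unit sphere with $|\mathcal V|\le5^d$. Put $\gamma=C_1\sqrt{d\log N/m}$ for a large constant $C_1$.

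\begin{definition}\label{def:reg}
A pair $(Y,g)$ of a table and a vector is \emph{$b$-regular} if for each $v\in\mathcal V$ there is a set $J\subseteq[m]$ with $|J|\ge(1-\gamma)m$ such that
\[
|\ip{Y_j-g}{v_A}|\le b\norm{v_A}\quad(j\in J,\ A\in\mathcal A),
\qquad
\Bigl|\sum_{j\in J}\ip{Y_j-g}{v}\Bigr|\le\gamma bm.
\]
\end{definition}

Regularity is preserved when $b$ increases. The aggregator finds the smallest $b\in\{2^i/\sqrt n:i=0,1,\dots\}$ for which some consistent table $Y'$ and some vector $G$ form a $b$-regular pair. It returns such a $G$.

\section{Main Analysis}
We first develop our two tools, the mask design and the attack. The three theorems are then deduced from them.

\subsection{A Hitting Lemma and the Proof of Proposition \ref{prop:schedule}}
For a weight vector $w$, write $w(D)=\sum_{a\in D}w_a$.

\begin{lemma}\label{lem:hit}
There is an absolute constant $C_0$ such that for every integer $h\ge1$ there is a family $\mathcal I$ of at most $2^{C_0h}$ subsets of $[h^2]$, each of size at most $2h$, with the following property. If every $I\in\mathcal I$ meets at most $2q$ of the sets $D_1,\dots,D_m\subseteq[h^2]$, then
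\[
\sum_{j=1}^m\min\{1,w(D_j)\}\le144q
\qquad\text{for all $w\in\R_+^{h^2}$ with $\norm w\le1$.}
\]
\end{lemma}

\begin{proof}
Round each weight up to a positive multiple of $1/h$. This increases $\norm w$ by at most $1$. It therefore suffices to treat the at most $h^{h^2}$ vectors $w\in\{1/h,\dots,1\}^{h^2}$ with $\norm w\le2$.

Let $P_w$ be the law of the random set $I$ that contains each $a$ independently with probability $w_a/8$. Then
\[
P_w\{I\cap D\ne\emptyset\}\ge1-e^{-w(D)/8}\ge\tfrac19\min\{1,w(D)\}.
\]
Given that $a$ is the smallest element of $I\cap D$, the mean of $w(I\setminus\{a\})$ is at most $\norm w^2/8\le1/2$. By Markov's inequality and $w_a\le1$,
\begin{equation}\label{eq:hit}
P_w\{I\cap D\ne\emptyset,\ w(I)\le2\}\ge\tfrac1{18}\min\{1,w(D)\}.
\end{equation}

Now let $P_0$ include each element independently with probability $1/(8h)$. Since $w_a\ge1/h$, every $I$ with $w(I)\le2$ satisfies $|I|\le2h$ and
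\[
\frac{P_w(I)}{P_0(I)}\le\prod_{a\in I}hw_a\le2^{h\,w(I)}\le4^h.
\]
Draw $I_1,\dots,I_K$ independently from $P_0$, and set
\[
\lambda_t=\frac{P_w(I_t)}{K\,P_0(I_t)}\,\ind\{w(I_t)\le2\}\in[0,4^h/K].
\]
The mean of $\sum_t\lambda_t$ is at most $1$. For $D\neq\emptyset$, the mean of $\sum_{t:\,I_t\cap D\ne\emptyset}\lambda_t$ is the left side of \eqref{eq:hit}, which is at least $1/(18h)$. By the multiplicative Chernoff bounds, each of the inequalities
\begin{equation}\label{eq:weights}
\sum_t\lambda_t\le2,
\qquad
\sum_{t:\,I_t\cap D\ne\emptyset}\lambda_t\ge\tfrac1{36}\min\{1,w(D)\}\quad(D\ne\emptyset)
\end{equation}
fails with probability at most $\exp(-K/(144h4^h))$. Over all $w$ there are at most $(2h)^{h^2}$ such inequalities. Hence for
\[
K=\lceil144h4^h(h^2\log(2h)+1)\rceil\le2^{C_0h}
\]
some draw satisfies all of them. Let $\mathcal I$ consist of its sets of size at most $2h$; these include every $I_t$ with $\lambda_t>0$. Then \eqref{eq:weights} gives
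\[
\sum_j\min\{1,w(D_j)\}\le36\sum_t\lambda_t\,|\{j:I_t\cap D_j\ne\emptyset\}|\le144q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:schedule}]
On any scheduled mask, two consistent tables differ in at most $2q$ rows. Let $h=\lfloor H/(C_0+5)\rfloor$.

If $h=0$, use $\lceil d/k\rceil$ chunks of size at most $k$, each a single atom, and request each once. Since $H$ is bounded, all the claims follow.

If $h\ge1$, then $h\asymp H$ and $2h\le k$. Cut $[d]$ into atoms of size $\lfloor k/(2h)\rfloor\ge k/(4h)$, and group them into chunks of $h^2$ atoms. The last atom and the last chunk may be smaller. Then $B\le1+4d/(kh)\le5d/k$. In each chunk, request the union of the atoms indexed by $I$, for every $I\in\mathcal I$. These masks have size at most $k$, and their number is at most
\[
5(d/k)2^{C_0h}\le(d/k)2^{H-2}\le T.
\]
For $v_Q\neq0$, apply Lemma~\ref{lem:hit} with $w_a=\norm{v_a}/\norm{v_Q}$, taking $D_j$ to be the set of atoms of $Q$ on which $Y_j$ and $Y'_j$ differ.
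\end{proof}

\subsection{The Attack}\label{sec:attack}
We work with the table \eqref{eq:table} and assume $q\ge1$. Given $\delta\in(0,1]$, construct independently for each cell $(j,i)$ a triple $(Y^0_{ji},Y^{+1}_{ji},Y^{-1}_{ji})$. Here $Y^0_{ji}\sim\mathcal N(0,1)$, and each $Y_{ji}^{\pm1}\sim\mathcal N(\pm\delta,1)$ is maximally coupled to it:
\begin{equation}\label{eq:couple}
\Pp\{Y^{\pm1}_{ji}\ne Y^0_{ji}\mid Y^0_{ji}=y\}=\bigl(1-e^{\pm\delta y-\delta^2/2}\bigr)_+.
\end{equation}
Call the cell \emph{flagged} if its three values are not all equal. Each of the two total variation distances is at most $\delta/2$, so a cell is flagged with probability at most $\delta$.

Independently of the triples, draw independent variables $\xi_i\sim\mathrm{Bern}(H/k)$ and uniform signs $\sigma_i$. Put
\[
\mu_i=\delta\xi_i\sigma_i,\qquad Y_{ji}=Y_{ji}^{\xi_i\sigma_i},\qquad S=\{i:\xi_i=1\},\qquad s=\E|S|=dH/k.
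\]
Given $\mu$, the table $Y$ has the law \eqref{eq:table}. An adversary who knows $\mu$ and $Y$ can draw the remaining members of the triples from their conditional law.

\begin{proposition}\label{prop:attack}
Let $\delta=\epsilon/(60H)$ and suppose $s\ge160$. For every $(k,T)$-protocol there are an adversary, a random set $U\subseteq S$ and a $\sigma$-field $\mathcal F$ such that:
\begin{enumerate}
\item[(a)] $S$, $U$, all requests and the output are $\mathcal F$-measurable;
\item[(b)] given $\mathcal F$, the signs $(\sigma_i)_{i\in U}$ are independent and uniform;
\item[(c)] with probability at least $0.66$, we have $|S|\le5s/4$ and $|U|\ge s/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The strategy.} The adversary keeps a growing set of \emph{exposed} columns, on which it tells the truth. Initially $E_0$ is the set of columns with more than $10m\delta$ flagged cells. In round $t$, let
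\[
W_t=|(I_t\setminus E_{t-1})\cap S|.
\]
If $W_t>6H$, call the round \emph{overloaded} and set $E_t=E_{t-1}\cup I_t$. Otherwise set $E_t=E_{t-1}$. The reports are taken from $Y$ on $I_t\cap E_t$ and from $Y^0$ on $I_t\setminus E_t$.

A worker has to lie only if it has a flagged cell in a column of $(I_t\setminus E_t)\cap S$. There are at most $6H\cdot10m\delta=q$ such workers, so the strategy is admissible.

\emph{The hidden signs.} Let $\omega$ consist of all the triples and the learner's random bits. Set $U=S\setminus E_T$, and let $\mathcal F$ be generated by $\omega$, $\xi$, $E_T$ and $(\sigma_i)_{i\in E_T}$. For fixed $\omega$ and $\xi$, induction on $t$ shows that changing signs outside $E_T$ leaves the whole run unchanged, including $E_T$ itself. This gives (a) and (b).

\emph{Few columns of $S$ are exposed.} By Markov's inequality and independence, $\E|S\cap E_0|\le s/10$. Round $t$ exposes $W_t\ind\{W_t>6H\}$ further columns of $S$. If $H=k$, no round is overloaded, so suppose $H<k$.

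Fix $\omega$ and $\sigma$. Condition on the history before round $t$, meaning the list of overloaded rounds together with the values of $\xi$ on the exposed columns. This history determines $I_1,\dots,I_t$ and $E_0,\dots,E_{t-1}$. The only constraints it places on $(\xi_i)_{i\notin E_{t-1}}$ are the inequalities $W_{t'}\le6H$ for the earlier rounds $t'$ that were not overloaded. These define a decreasing event, whereas $W_t\ind\{W_t>6H\}$ is increasing in the same variables.

Harris's inequality \cite{Har} states that an increasing and a decreasing function of independent Bernoulli variables have nonpositive covariance. So, with $W\sim\mathrm{Bin}(k,H/k)$,
\[
\E\bigl[W_t\ind\{W_t>6H\}\bigr]\le\E\bigl[W\ind\{W>6H\}\bigr]
\le H\,\Pp\{W\ge6H\}\le H(e/6)^{6H}\le H2^{-6H}.
\]
Since $H<k$, we have $T\le2^{H-1}d/k$. The sum of these bounds over $t$ is thus at most $s/64$.

In both cases $\E|S\cap E_T|\le s/10+s/64$, and hence $\Pp\{|S\cap E_T|>s/2\}\le0.24$. Chebyshev's inequality gives $\Pp\{||S|-s|>s/4\}\le16/s\le0.1$. This proves (c).
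\end{proof}

For later use, note that this choice of $\delta$ satisfies
\begin{equation}\label{eq:scale}
\delta\sqrt{s/n}=\Gamma/60.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
\paragraph{Lower bound.}
For each of the three terms we give a prior on $[-1,1]^d$ under which every protocol incurs an error of that order with probability at least $1/4$. The first two bounds are standard.

Let $\theta^*$ be uniform on $\{\pm1/(4\sqrt N)\}^d$, with no attack. Even given all the data, each sign is guessed wrongly with probability at least $\Pp\{\mathcal N(0,1)>1/4\}>0.4$. So at least $d/5$ signs are wrong with probability at least $1/4$. This gives $\mathcal E^*\gtrsim\sqrt{d/N}$, and settles the case $q=0$.

Next let $\mu=\pm\delta e_1$ with $\delta=\epsilon/10$. With probability at least $0.9$, the first column has at most $q$ flagged cells. In that case the adversary presents $Y^0$ throughout, which is independent of the sign. The error is then at least $\delta/\sqrt n$ with overall probability at least $0.45$. Hence $\mathcal E^*\gtrsim\epsilon/\sqrt n$.

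If $s<160$, then $d/(kH)<160$ and $\Gamma\lesssim\epsilon/\sqrt n$, so we are done. Otherwise apply Proposition~\ref{prop:attack}. Given $\mathcal F$, with probability at least $1/2$ we have $\sigma_i\hat\theta_i\le0$ for at least half of the $i\in U$. Each such coordinate contributes at least $\delta^2/n$ to the squared error. By \eqref{eq:scale}, with probability at least $0.33$,
\[
\norm{\hat\theta-\theta^*}\ge\delta\sqrt{s/(8n)}\gtrsim\Gamma.
\]

\paragraph{Upper bound.}
Run the schedule of Proposition~\ref{prop:schedule} on the table \eqref{eq:table}, and pick any consistent table $Y'$. Cut the chunks into \emph{pieces} of at most $\lfloor c_1m\rfloor$ coordinates, where $c_1$ is a small constant. This can be done with $B+O(d/m)$ pieces. We estimate $\mu$ on each piece $P$ separately, and restrict all vectors and atoms to $P$.

Let $\psi=\tanh$. For a unit vector $v\in\R^P$ define
\[
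\phi_v(x)=\psi\Bigl(\sum_{a:\,v_a\ne0}\norm{v_a}\,\psi\bigl(\ip{x}{v_a}/\norm{v_a}\bigr)\Bigr).
\]
The inner $\psi$ limits the effect of a false atom, and the outer one limits the effect of a false row. Precisely, changing $x$ on a set $D$ of atoms changes $\phi_v(x)$ by at most $2\min\{1,\sum_{a\in D}\norm{v_a}\}$. Applying \eqref{eq:close} to $v$ extended by zero, we get for all $z\in\R^P$
\begin{equation}\label{eq:transfer}
\Bigl|\frac1m\sum_j\phi_v(Y'_j-z)-\frac1m\sum_j\phi_v(Y_j-z)\Bigr|\le288\epsilon.
\end{equation}

Write $Z_j=Y_j-\mu$ and
\[
\Omega_P=\sup_{\norm v=1,\ 0\le t\le1}\Bigl|\frac1m\sum_j\phi_v(Z_j+tv)-\E\phi_v(Z_1+tv)\Bigr|.
\]
The following facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:test}
The map $t\mapsto\phi_v(x+tv)$ is nondecreasing, $\E\phi_v(Z_1)=0$, and $\E\phi_v(Z_1+tv)\ge c_2t$ for $t\in[0,1]$, with an absolute $c_2>0$. Moreover $\E\Omega_P^2\le257|P|/m$, and
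$\Pp\{\Omega_P>16\sqrt{|P|/m}+x\}\le e^{-mx^2/2}$ for $x>0$.
\end{lemma}

Let $\hat\mu$ minimize, to within $1/m$, the function
\[
\Psi(z)=\sup_{\norm v=1}\frac1m\sum_j\phi_v(Y'_j-z),
\]
and let $e_P=\norm{\hat\mu-\mu}$. By \eqref{eq:transfer}, $\Psi(\mu)\le\Omega_P+288\epsilon$. If $e_P>0$, take $v=(\mu-\hat\mu)/e_P$. Then \eqref{eq:transfer} and Lemma~\ref{lem:test} give
\[
\Psi(\hat\mu)\ge\frac1m\sum_j\phi_v(Z_j+e_Pv)-288\epsilon\ge c_2\min\{e_P,1\}-\Omega_P-288\epsilon.
\]
Therefore
\begin{equation}\label{eq:piece}
c_2\min\{e_P,1\}\le2\Omega_P+576\epsilon+1/m.
\end{equation}

With probability at least $0.95$, every piece has $\Omega_P\le16\sqrt{c_1}+\sqrt{2\log(20d)/m}$. For small $c_1$ and $\epsilon$, and $m\ge C\log(2d)$, the right side of \eqref{eq:piece} is then less than $c_2$, so the minimum equals $e_P$. By Markov's inequality, also $\sum_P\Omega_P^2\lesssim d/m$ with probability at least $0.95$. On both events,
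\[
\sum_Pe_P^2\lesssim\frac dm+\epsilon^2\Bigl(B+\frac dm\Bigr)\lesssim\frac dm+\epsilon^2\Bigl(1+\frac d{kH}\Bigr).
\]
Concatenating the estimates and dividing by $\sqrt n$ completes the proof.\qed

\begin{remark}[The $\sqrt d$ threshold fails under a variance bound alone]
Keep the quadratic loss, but let the coordinates of $X$ be independent, with coordinate $i$ equal to $\sigma_i/\sqrt p$ with probability $p=\epsilon/(10kn)$ and to $0$ otherwise. The covariance is at most $I_d$, and $\theta_i^*=\sigma_i\sqrt p$. Let the adversary report a zero local mean in every column with at most $q/k$ nonzero cells, and the truth elsewhere. Each column qualifies with probability at least $0.9$, independently of the signs. For uniform signs the error is thus at least $\sqrt{pd/4}\asymp\sqrt{d/k}\sqrt{q/N}$ with probability at least $0.4$, for every $T$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:gd}}
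We first show that consistency and regularity together determine the gradient approximately.

\begin{lemma}\label{lem:ident}
Let $\gamma\le1/4$ and $\epsilon\le1/1152$. If $Y,Y'$ are consistent and $(Y,g)$, $(Y',g')$ are $b$-regular, then $\norm{g-g'}\lesssim b(\gamma+\epsilon\sqrt B)$.
\end{lemma}

\begin{proof}
Let $z=g-g'$, and choose $v\in\mathcal V$ with $\ip zv\ge\norm z/2$. Let $J$ be the intersection of the two sets given by Definition~\ref{def:reg}. Then $|J|\ge m/2$. Passing to $J$ removes at most $\gamma m$ terms, each bounded by $b$, from either sum in that definition. Hence
\[
\frac m4\norm z\le|J|\ip zv\le4\gamma bm+\sum_{j\in J}|\ip{Y_j-Y'_j}{v}|.
\]
Fix $j\in J$ and a chunk $Q$. If $A$ is $Q$ or one of its atoms, then
\[
|\ip{Y_j-Y'_j}{v_A}|\le(2b+\norm{z_Q})\norm{v_A}.
\]
Atoms on which the two rows agree contribute nothing. So $|\ip{Y_j-Y'_j}{v_Q}|$ is at most $2b+\norm{z_Q}$ times the $j$th summand of \eqref{eq:close}. Summing over $j$ and $Q$ and using Cauchy--Schwarz,
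\[
\sum_{j\in J}|\ip{Y_j-Y'_j}{v}|\le144q\sum_Q(2b+\norm{z_Q})\norm{v_Q}\le144q\bigl(2b\sqrt B+\norm z\bigr).
\]
Since $144q\le m/8$, rearranging proves the lemma.
\end{proof}

\paragraph{The true table is regular, uniformly over the net.}
Split $g_j(\theta)-\nabla F(\theta)$ into the two averages suggested by Assumption~\ref{ass:tail}, and apply Bernstein's inequality to each. For a constant $C\ge1$, all unit $u$ and all $x\ge0$,
\[
\Pp\{|\ip{g_j(\theta)-\nabla F(\theta)}{u}|>x\tau\}\le4e^{-x},
\qquad\tau=\frac{C(1+\norm{\theta-\theta^*})}{\sqrt n}.
\]
Let $b(\theta)=4\tau\log N$. Fix $\theta\in\Theta_0$ and $v\in\mathcal V$. Let $J$ be the set of rows $Y_j=g_j(\theta)$ that satisfy the first condition of Definition~\ref{def:reg} with $g=\nabla F(\theta)$ and $b=b(\theta)$. As $d\le N$, we have $\Pp\{j\notin J\}\le12N^{-3}\le\gamma/2$.

The variable $\ip{Y_j-g}{v}$ is centered, with second moment at most $8\tau^2$. By Cauchy--Schwarz, the independent variables $\ip{Y_j-g}{v}\ind\{j\in J\}\in[-b,b]$ have means of absolute value at most $10\tau N^{-3/2}\le\gamma b/2$. By Hoeffding's inequality, $J$ meets all the requirements of Definition~\ref{def:reg} except with probability $3e^{-m\gamma^2/8}$.

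Take a union bound over $\Theta_0\times\mathcal V$, with $C_1$ large. With probability at least $1-N^{-d}$, the true table and $\nabla F(\theta)$ form a $b(\theta)$-regular pair for every $\theta\in\Theta_0$.

\paragraph{Convergence.}
On this event the aggregator at $\theta\in\Theta_0$ selects a value $b\le2b(\theta)$. The hypothesis on $m$ gives $\gamma\le1/4$, so Lemma~\ref{lem:ident} yields
\[
\norm{G-\nabla F(\theta)}\le C\Delta(1+\norm{\theta-\theta^*}).
\]
By Assumption~\ref{ass:convex},
\[
\norm{\theta-\eta\nabla F(\theta)-\theta^*}^2\le(1-2\eta M+\eta^2L^2)\norm{\theta-\theta^*}^2=(1-M^2/L^2)\norm{\theta-\theta^*}^2.
\]
Projection does not increase the distance to $\theta^*$, and rounding adds at most $1/N\le\Delta$. Thus
\[
\norm{\theta_\ell-\theta^*}\le\Bigl(1-\frac{M^2}{2L^2}+C\eta\Delta\Bigr)\norm{\theta_{\ell-1}-\theta^*}+(C\eta+1)\Delta.
\]
For $\Delta\le c$ the factor is at most $1-M^2/(4L^2)$. Iterating proves the theorem.\qed

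\subsection{Proof of Theorem \ref{thm:break}}
We build a loss that is noiseless at the optimum, but looks like a very noisy location model outside a ball around it. The attack then prevents the learner from finding the ball.

Fix a smooth function $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$, and put $\varphi(x)=\chi(\norm x)x$. The Jacobian $D\varphi$ vanishes at $0$, equals the identity for $\norm x\ge1$, and is $C$-Lipschitz in operator norm. Let $\rho=50r/\Gamma$. A sample is $X=(u,Z)$, where $u=\theta^*$ and $Z\sim\mathcal N(0,I_d)$. The loss is
\[
f((u,Z),\theta)=\tfrac12\norm{\theta-u}^2-\rho^2\bigl\langle Z,\varphi((\theta-u)/\rho)\bigr\rangle.
\]
Then $F(\theta)=\frac12\norm{\theta-u}^2$ and
\[
\nabla f(X,\theta)=\theta-u-\rho\,D\varphi((\theta-u)/\rho)^\top Z.
\]
The gradient vanishes at $u$. Its last term is a centered Gaussian vector with covariance at most $C^2\norm{\theta-u}^2I_d$. It is also $(1+C\norm Z)$-Lipschitz in $\theta$. Gaussian concentration of $\norm Z$ and a union bound over the samples now give (a).

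For $\norm{\theta-u}\ge\rho$ the gradient is $\theta-(u+\rho Z)$, as in the location model with noise level $\rho$. Run the protocol in that location model against the adversary of Proposition~\ref{prop:attack}, with $u=\rho\mu/\sqrt n$. The proposition applies because $\Gamma\ge240$ forces $s\ge d/k\ge240^2$. On the event in its part (c), \eqref{eq:scale} gives $\norm u\le\rho\Gamma/50=r$.

Condition on $\mathcal F$, within that event. Let $\theta$ be any of the $T$ requested points or the output. By Hoeffding's inequality, $\sigma_i\theta_i\le0$ for at least $|U|/4$ indices $i\in U$, except with probability $e^{-|U|/8}\le e^{-s/32}$. In that case
\begin{equation}\label{eq:far}
\norm{\theta-u}\ge\rho\delta\sqrt{\frac{s}{16n}}=\frac{\rho\Gamma}{240}\ge\max\{\rho,r/5\}.
\end{equation}
We have $T\le e^{s/64}$. For $H=k$ this is the hypothesis. For $H<k$ it follows from $T\le2^Hd/k$ and $d/k\ge240^2$. So \eqref{eq:far} holds for all $T+1$ points, except with conditional probability $2e^{-s/64}\le0.1$.

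When it does, every request is at distance at least $\rho$ from $u$, and the run is identical under the loss $f$. (Under $f$, the adversary follows the same strategy and stops attacking if a request comes closer.) Hence, with probability at least $0.66\cdot0.9>1/2$, both $\norm u\le r$ and $\norm{\hat\theta-u}\ge r/5$. Averaging over the prior gives a fixed $u\in\Theta$ as required in (b).\qed

\section{Applications to Individual Masks and Checksums}
We apply the lower-bound construction to two natural ways of strengthening the learner.

\subsection{Application to Individual Masks}
Suppose that in each round the learner may send each worker its own point and its own mask of size at most $k$. This includes independent random sparsification.

\begin{theorem}\label{thm:ind}
Let $T\le2^{q/2}/20$ and $\bar H=\min\{k,\lceil\log_2(2T)\rceil\}$. In the Gaussian location model with individual masks, the minimax error is at least
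\[
\frac{c\,\epsilon}{\sqrt n}\sqrt{\frac{d}{k\bar H\log(2d/\epsilon)}}.
\]
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:attack} with $\bar H$ in place of $H$, and with
\[
\Lambda=\sqrt{2\log(80d/\epsilon)},\qquad\delta=\frac{\epsilon}{216\bar H\Lambda}.
\]
If $s<160$, the two-point argument of Section~\ref{sec:mainproof} suffices, so assume $s\ge160$. The adversary presents $Y^0$ for as long as this takes at most $q$ lies per round. Consider the run of the protocol on $Y^0$. Its masks and its output depend only on $Y^0$ and the learner's random bits. We bound three bad events. We use the Chernoff bound $\Pp\{W\ge x\}\le2^{-x}$, valid when $W$ is a sum of independent $[0,1]$-valued variables and $x\ge6\E W$.

First, call a row \emph{large} if it has an entry with $|Y^0_{ji}|>\Lambda$. The expected number of large rows is at most $q/40$. Their number exceeds $q/2$ with probability at most $1/20$.

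Second, let $\lambda_{ti}\in[0,1]$ be the fraction of workers asked for coordinate $i$ in round $t$, so that $\sum_i\lambda_{ti}\le k$. Given the masks, $\sum_i\lambda_{ti}\xi_i$ has mean at most $\bar H$. If $\bar H=k$, it never exceeds $6\bar H$. Otherwise it exceeds $6\bar H$ in some round with probability at most $T2^{-6\bar H}\le1/64$.

Third, condition on $Y^0$, the masks and $\xi$, outside the first two bad events. By \eqref{eq:couple}, the cells in rows that are not large are flagged independently, each with probability at most $3\delta\Lambda$. In a given round, the number of requested flagged cells in these rows and in columns of $S$ has mean at most $6\bar Hm\cdot3\delta\Lambda=q/12$. It exceeds $q/2$ in some round with probability at most $T2^{-q/2}\le1/20$.

Thus, with probability at least $0.88$, the actual run equals the run on $Y^0$. The output of the latter is independent of $(\xi,\sigma)$. With probability at least $0.45$, we have $|S|\ge3s/4$ and this output misses at least half of the signs on $S$. The error is therefore at least $\delta\sqrt{3s/(8n)}$ with probability at least $0.33$.
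\end{proof}

Some bound on $T$ is needed here. With $k=1$ and at most $(md)^{2q+1}$ rounds, the learner can request every set of $2q+1$ cells in distinct rows. Any two consistent tables then differ in at most $2q$ rows.

\subsection{Application to Checksums}
Return to common masks, and fix a matrix $A\in\R^{R\times d}$ before the protocol starts. Each worker extends its gradient $g$ to $(g,Ag)\in\R^{d+R}$. A mask now selects at most $k$ of these $d+R$ entries.

\begin{theorem}\label{thm:check}
\begin{enumerate}
\item[(a)] For every $R<d$ and every $A$, the minimax error in the Gaussian location model is at least
\[
\frac{c\,\epsilon}{\sqrt n}\sqrt{\frac{d}{(R+1)k\log(2T)}}.
\]
\item[(b)] For $R=\lceil d/k\rceil$ there is a matrix $A$ such that, for any loss and any $\theta$, the learner can recover $g_j(\theta)$ exactly for all but $6q$ workers in $O((d/k)\log(2k))$ rounds.
\end{enumerate}
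\end{theorem}

\begin{proof}
(a) Take $d'=\lfloor d/(R+1)\rfloor$ disjoint groups of $R+1$ coordinates. Group $i$ supports a unit vector $u_i$ with $Au_i=0$. Given a $d'$-dimensional location problem with local means $\bar x_j$, set
\[
\bar X_j=\sum_i\bar x_{ji}u_i+\zeta_j.
\]
Here the learner itself generates the $\zeta_j$, as independent centered Gaussian vectors with covariance $1/n$ times the projection onto the orthogonal complement of the $u_i$. This produces a $d$-dimensional location problem. Each coordinate of $\bar X_j$ depends on at most one coordinate of $\bar x_j$, and the checksums depend on none.

Any protocol with checksums can thus be simulated in dimension $d'$ with masks of size $\min\{k,d'\}$ and the same faulty workers. Projecting its output onto the span of the $u_i$ does not increase the error. Now apply the lower bound of Theorem~\ref{thm:main} in dimension $d'$.

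(b) This is a standard coding argument. Let $A$ be a Cauchy matrix, so that all its square submatrices are nonsingular. Every nonzero vector $(g,Ag)$ then has more than $R$ nonzero entries.

A mask of $k$ independent uniform entries meets a given $R$-subset of $[d+R]$ with probability at least $1-e^{-1/2}>0.39$. There are at most $(2ek)^R$ such subsets. By Hoeffding's inequality, some list of $K=O(R\log(2k))$ masks meets each of them at least $K/3$ times. Under this schedule, distinct gradients yield different reports in at least $K/3$ rounds.

Decode each worker to a gradient that disagrees with its reports in the fewest rounds. This is correct for every worker that was faulty in fewer than $K/6$ rounds. There are at most $qK$ faulty reports in total, so at most $6q$ workers remain.
\end{proof}

By (b), any full-gradient method that tolerates $6q$ mobile faults, including that of \cite{SX}, can be run from such reports. For $q=\Theta(m)$ with a small constant, $m\ge d$ and polynomially many rounds, the number of checksums needed for full-gradient accuracy in the Gaussian location model lies between $cd/(k\log d)-1$ and $\lceil d/k\rceil$.

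\section{Summary and Future Directions}
Partial gradients cost nothing in accuracy against fixed faults. Against mobile faults, with common masks, they add the term $\Gamma$ to the Gaussian minimax error. For the losses considered in \cite{SX}, a large $\Gamma$ can rule out any substantial progress within $e^{d/64}$ rounds. Several questions remain open.
\begin{itemize}
\item Can the gain of $\sqrt H$ over blockwise aggregation be obtained in time polynomial in the length of the transcript?
\item Which of the logarithmic factors in Theorems \ref{thm:gd} and \ref{thm:ind} are necessary?
\item What is the exact error with $1\ll R\ll d/k$ checksums?
\item Does a similar lower bound hold when each worker reports the $k$ largest entries of its gradient?
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem:test}}\label{app}
Write $w_a=\norm{v_a}$, and consider only atoms with $w_a>0$. We have $\sum_aw_a^2=1$ and
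\[
\phi_v(x+tv)=\psi\Bigl(\sum_aw_a\psi\bigl(\ip{x}{v_a}/w_a+tw_a\bigr)\Bigr),
\]
which is nondecreasing in $t$. The function $\phi_v$ is odd, so $\E\phi_v(Z_1)=0$.

The variables $\zeta_a=\ip{Z_1}{v_a}/w_a$ are independent standard Gaussians. Let $V_t=\sum_aw_a\psi(\zeta_a+tw_a)$. Then $\E V_0^2\le1$ and $|V_t-V_0|\le t$. For each $a$, Chebyshev's inequality shows that $|V_0|\le2$ and $|\zeta_a|\le2$ hold together with probability at least $1/2$. Hence for $t\in[0,1]$,
\[
\frac{d}{dt}\E\phi_v(Z_1+tv)=\sum_aw_a^2\,\E\bigl[\psi'(V_t)\psi'(\zeta_a+tw_a)\bigr]\ge\tfrac12\psi'(3)^2=:c_2.
\]

To bound $\Omega_P$, let $\beta_1,\dots,\beta_m$ be independent uniform signs. We use the contraction principle \cite[Theorem 4.12]{LT}: since $\psi$ is $1$-Lipschitz and $\psi(0)=0$, for every bounded $\mathcal X\subset\R^m$ and $p\ge1$,
\[
\E\sup_{x\in\mathcal X}\Bigl|\sum_j\beta_j\psi(x_j)\Bigr|^p\le2^p\,\E\sup_{x\in\mathcal X}\Bigl|\sum_j\beta_jx_j\Bigr|^p.
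\]
For each nonempty atom $a$ of $P$, put
\[
\Xi_a=\sup_{u\in\R^a,\ \norm u\le1,\ |y|\le1}\Bigl|\frac1m\sum_j\beta_j\psi\bigl(\ip{(Z_j)_a}{u}+y\bigr)\Bigr|.
\]
Contraction with $p=2$ gives
\[
\E\Xi_a^2\le4\,\E\Bigl(\Bigl\|\frac1m\sum_j\beta_j(Z_j)_a\Bigr\|+\Bigl|\frac1m\sum_j\beta_j\Bigr|\Bigr)^2\le\frac{16|a|}{m}.
\]
Symmetrization, contraction with $p=1$ for the outer $\psi$, and Cauchy--Schwarz now yield
\[
\E\Omega_P\le4\,\E\sup_{\norm w=1}\sum_aw_a\Xi_a\le4\Bigl(\sum_a\E\Xi_a^2\Bigr)^{1/2}\le16\sqrt{|P|/m}.
\]
Changing one $Z_j$ changes $\Omega_P$ by at most $2/m$. McDiarmid's inequality gives the stated tail bound. The Efron--Stein inequality gives $\operatorname{Var}\Omega_P\le1/m$, and hence $\E\Omega_P^2\le257|P|/m$.\qed

\end{document}
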